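# Nonlinear Stochastic Approximation with Discrete Noise: Steady-State Densities, Total Variation Bounds, and the Elo Rating System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When constant-stepsize stochastic approximation (SA) is driven by discrete noise, its steady state can be singular. Whether the steady state of the Elo rating system has a density is an open question of Cortez and Tossounian. We prove that it does, for any number of players and almost every sufficiently small $K$-factor.

This follows from a general theorem for smooth nonexpansive SA in $\mathbb R^d$ with i.i.d. or Markovian noise. The noise may take finitely many values, and no linearity, conformality or transversality is assumed. The exceptional small stepsizes form a set of Hausdorff dimension less than one. We also prove an Edgeworth expansion in total variation. It shows that the normalized steady state is within $O(\sqrt\alpha)$ of its Gaussian limit, outside an exponentially small set of stepsizes $\alpha$. The proof runs all stepsizes on one noise sequence and shows that the derivative of the iterate in $\alpha$ supplies the smoothing that the noise lacks.

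## 1. Introduction

Stochastic gradient descent (SGD) and the Elo rating system are both instances of the SA recursion
$$X_{k+1}=X_k+\alpha\,G(X_k,Z_k),\qquad X_k\in\mathbb R^d,\tag{1}$$
with stepsize $\alpha>0$ and noise $(Z_k)$. A stable recursion settles into a steady state $X^{(\alpha)}$, whose law we denote by $\mu_\alpha$. Let $x^\star$ be the root of the mean update. For additive noise, Wang et al. [24] showed that $Y^{(\alpha)}=(X^{(\alpha)}-x^\star)/\sqrt\alpha$ is within $O(\sqrt\alpha\log(1/\alpha))$ of a Gaussian in Wasserstein distance. The logarithm has since been removed [19, 26].

These bounds do not rule out that $\mu_\alpha$ lives on a Lebesgue null set. This can happen when $Z_k$ is discrete, as a data index or a game result is. For $G(x,z)=-x+z$ with random signs $Z_k$, the law $\mu_\alpha$ is a rescaled Bernoulli convolution. It is singular for $\alpha\in(1/2,1)$, and also when $1/(1-\alpha)$ is a Pisot number in $(1,2)$ [9]. Erdős proved that it has a density for almost every small $\alpha$ [10]. His proof uses a product formula for the Fourier transform, which nonlinear recursions do not have.

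The Elo system is a prominent nonlinear case. Cortez and Tossounian [6, Section 6] list the existence of a stationary density among their open questions, on the evidence of simulations. Olesker-Taylor and Zanetti [16, Section 5] ask about the shape of the stationary law. We answer the density question for almost every small stepsize, and we describe the shape in total variation.

### 1.1 Main Contributions

1. We prove that $\mu_\alpha$ has a density with fractional smoothness for all small $\alpha$ outside a set of Hausdorff dimension less than one (Theorem 1). Varying the single parameter $\alpha$ suffices in every dimension.

2. We prove an Edgeworth expansion for $Y^{(\alpha)}$ in total variation, with a bound on the measure of the exceptional stepsizes (Theorem 2). A version at finite resolution holds for every small stepsize (Proposition 1).

3. We apply both theorems to the unmodified Elo chain, to SGD with convex losses, and to contractive SA with Markovian noise (Section 4).

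Two ideas come from [24]. One is to realize all stepsizes on a common probability space and study how the steady state moves with $\alpha$. The other is to compare the recursion with an Ornstein–Uhlenbeck (OU) generator through iterated Poisson equations. We apply the second idea, at the level of densities, to the $\alpha$-derivative that the first makes available.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\langle u\rangle=(1+|u|^2)^{1/2}$, and $\varepsilon=\sqrt\alpha$. The symbol $\|\cdot\|_1$ denotes the $L^1$ norm of a function or the total variation norm of a signed measure, and $d_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. We fix a smooth probability density $\chi$ supported in the unit ball and put $\chi_r(x)=r^{-d}\chi(x/r)$.

Constants $c,C>0$ may depend on the model and on fixed exponents. They do not depend on the stepsize, the time or the scale $r$.

## 2. Modeling

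**Assumption 1 (Noise).** $(Z_k)_{k\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space, with marginal $\pi$, kernel $P$ and time-reversed kernel $\bar P$. For some $\varrho<1$,
$$\sup_z\big(\|P^k(z,\cdot)-\pi\|_1+\|\bar P^k(z,\cdot)-\pi\|_1\big)\le C\varrho^k .$$

This covers i.i.d. sequences, finite irreducible aperiodic chains, and independent products of the two. We write $\pi\varphi$ for the average of $\varphi$ over $z$.

**Assumption 2 (Regularity and Nondegeneracy).** $G$ is measurable and is $C^2$ in $x$. The functions $G(x^\star,z)$, $D_xG(x,z)$ and $D_x^2G(x,z)$ are bounded. With $g(z)=G(x^\star,z)$ and $A(z)=D_xG(x^\star,z)$, we have $\pi g=0$, the matrix $J=\pi A$ is Hurwitz, and the long-run covariance
$$\Sigma=\sum_{k\in\mathbb Z}\mathbb E\big[g(Z_0)g(Z_k)^\top\big]$$
is positive definite.

**Assumption 3 (Nonexpansiveness).** There are a norm $\|\cdot\|$ and $\alpha_0>0$ such that $\Phi_{\alpha,z}(x)=x+\alpha G(x,z)$ is 1-Lipschitz in $\|\cdot\|$ for all $z$ and all $\alpha\le\alpha_0$.

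We do not require strict contraction, because an Elo update moves only two coordinates. Some condition on $\Sigma$ is needed, since $g\equiv0$ makes $\mu_\alpha$ a point mass.

Outside Section 4 we translate so that $x^\star=0$. Let $\gamma$ be the density of $Y\sim\mathcal N(0,\Sigma_Y)$, where $J\Sigma_Y+\Sigma_YJ^\top=-\Sigma$. For $j\le k$, write
$$\Phi^\alpha_{j:k}=\Phi_{\alpha,Z_{k-1}}\circ\cdots\circ\Phi_{\alpha,Z_j}.$$

## 3. Main Results

As in [8, 24], the steady state is built by backward iteration. The following lemma is proved in Appendix A.

**Lemma 1 (Stability).** Under Assumptions 1–3 there are $T\ge1$ and $\delta_0,c,C>0$, depending only on the model, such that the following hold with $m=\lceil T/\alpha\rceil$.

(a) Fix $\delta\in(0,\delta_0]$ and $\eta>0$. For all small enough $\alpha$ and every $\ell\ge1$, there is an event $\Omega_\ell$ of probability at least $1-e^{-\ell}$ on which
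$$\#\{1\le k\le \ell m:\ \|\Phi^\alpha_{0:k}(x)\|>2\delta\}\le\eta\ell m\qquad\text{whenever }\|x\|\le\delta/2 .$$

(b) For all small enough $\alpha$, the limit $X^{(\alpha)}=\lim_n\Phi^\alpha_{-n:0}(0)$ exists almost surely. The law of $(X^{(\alpha)},Z_0)$ is the unique stationary law of $(X_k,Z_k)$. For all $x$ and $n$,
$$\mathbb E\,|\Phi^\alpha_{-n:0}(x)-X^{(\alpha)}|\le Ce^{C|x|-c\alpha n}.\tag{2}$$

### 3.1 Steady State Density

**Theorem 1 (Absolute Continuity).** Suppose Assumptions 1–3 hold, and let $s\in(0,1/10)$. There are $\alpha_1>0$ and a set $E\subset(0,\alpha_1)$ of Hausdorff dimension at most $\frac12+5s$ with the following property. For every $\alpha\in(0,\alpha_1)\setminus E$, the law $\mu_\alpha$ has a density $p_\alpha$, and for some $C_\alpha<\infty$,
$$\|p_\alpha(\cdot+h)-p_\alpha\|_1\le C_\alpha|h|^s\qquad(h\in\mathbb R^d).$$
In particular, $\mu_\alpha$ is absolutely continuous for Lebesgue-almost every $\alpha\in(0,\alpha_1)$.

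We do not prove that $E$ is empty. In this generality, that would include the classical problem of whether all Bernoulli convolutions with parameter near 1 are absolutely continuous.

### 3.2 Gaussian Approximation in Total Variation

In this subsection we also assume that $G$ is $C^3$ in $x$, with $D_x^3G$ bounded. Section 9 constructs a polynomial $q$ of degree at most 3, independent of $\alpha$, with $\mathbb E\,q(Y)=0$. Put
$$\gamma_\alpha(x)=\alpha^{-d/2}\big(1+\sqrt\alpha\,q(x/\sqrt\alpha)\big)\,\gamma(x/\sqrt\alpha).$$

**Proposition 1 (Finite Resolution).** For every small enough $\alpha$ and every $r\in(0,1]$,
$$\|(\mu_\alpha-\gamma_\alpha)*\chi_r\|_1\le C\alpha\log\frac1{\alpha r}.$$

For most stepsizes, the smoothing by $\chi_r$ can be removed.

**Theorem 2 (Edgeworth Expansion).** For every small enough $a>0$ and every $\lambda\ge\log(1/a)$, there is a Borel set of Lebesgue measure at most $e^{-\lambda}$ such that all $\alpha\in[a,2a]$ outside it satisfy
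$$\|\mu_\alpha-\gamma_\alpha\|_1\le C\alpha\lambda .$$
The constant $C$ does not depend on $a$ or $\lambda$.

Taking $\lambda=2\log(1/a)$ gives, outside a subset of $[a,2a]$ of measure at most $a^2$,
$$d_{\rm TV}\big(\mathcal L(Y^{(\alpha)}),\mathcal N(0,\Sigma_Y)\big)=\tfrac12\mathbb E|q(Y)|\,\sqrt\alpha+O\big(\alpha\log(1/\alpha)\big).\tag{3}$$
Taking $\lambda=a^{-1/2}$ shows that this distance is $O(\sqrt\alpha)$ outside a subset of measure at most $e^{-1/\sqrt a}$. The order $\sqrt\alpha$ is sharp in general, since Section 9.1 gives an example with $q\neq0$.

## 4. Application on SA Models

### 4.1 The Elo Rating System

There are $N\ge2$ players. Their ratings $x$ and true skills $\rho$ lie in $\mathcal Z_N=\{x\in\mathbb R^N:\sum_i x_i=0\}$. At each step a pair $(i,j)$ is drawn independently, from a fixed law whose support is a connected graph on the players. The game gives a score $S^{ij}\in[-1,1]$ with mean $b(\rho_i-\rho_j)$ and positive variance. The ratings become
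$$x+K\big(S^{ij}-b(x_i-x_j)\big)e_{ij},\qquad e_{ij}=e_i-e_j .$$
We assume that $b\in C^3$, that $b'>0$, and that $b',b'',b'''$ are bounded. The standard model, with uniform pairs, win–loss scores and $b(u)=\tanh(cu)$, is included.

**Corollary 1.** The conclusions of Theorems 1 and 2 hold for the Elo chain, with $\alpha=K$ and $x^\star=\rho$. In particular, for almost every sufficiently small $K$, its stationary law has a density on $\mathcal Z_N$.

*Proof.* Identify $\mathcal Z_N$ with $\mathbb R^{N-1}$, and take the i.i.d. noise $z=(i,j,S^{ij})$. The derivative of an update is the symmetric matrix $I-Kb'(x_i-x_j)e_{ij}e_{ij}^\top$. Its eigenvalues lie in $[-1,1]$ when $K\sup b'\le1$, which gives Assumption 3. The mean update vanishes at $\rho$. Averaging over the pair,
$$J=-\mathbb E\big[b'(\rho_i-\rho_j)e_{ij}e_{ij}^\top\big],\qquad \Sigma=\mathbb E\big[\operatorname{Var}(S^{ij})\,e_{ij}e_{ij}^\top\big].$$
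Both $-J$ and $\Sigma$ are weighted Laplacians of a connected graph, so they are positive definite on $\mathcal Z_N$. The derivative bounds on $G$ follow from those on $b$. ∎

### 4.2 SGD with Convex Losses

Let $f_1,\dots,f_M$ be convex $C^4$ functions with bounded derivatives of orders 2 to 4. Let $G(x,i)=-\nabla f_i(x)$, with indices sampled independently and uniformly.

**Corollary 2.** Suppose $\sum_if_i$ has a minimizer $x^\star$ with positive definite Hessian, and the vectors $\nabla f_i(x^\star)$ span $\mathbb R^d$. Then the conclusions of Theorems 1 and 2 hold.

*Proof.* For small $\alpha$, the eigenvalues of $I-\alpha\nabla^2f_i$ lie in $[0,1]$. The Hessian condition makes $J$ Hurwitz, and the spanning condition makes $\Sigma$ positive definite. ∎

An example is logistic regression with spanning features and a finite minimizer.

### 4.3 Contractive SA with Markovian Noise

The model of [24] has update direction $F(x)+\zeta_k+\xi(Z_k')$. Here $\zeta_k$ is centered and i.i.d., $Z'$ is an independent finite irreducible aperiodic chain, and $\xi(Z_k')$ is centered. Take $Z_k=(\zeta_k,Z'_k)$. If $\zeta_k$ is bounded, the contraction, covariance and drift conditions of [24] imply Assumptions 1–3. So Theorem 1 applies, and Theorem 2 applies if $F\in C^3$ has bounded third derivatives. We may also take $\zeta_k=0$, provided the long-run covariance of $\xi(Z_k')$ is positive definite.

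## 5. Proof Sketch

**Linearizing in the stepsize.** To study $\mu_\alpha$ at scale $r$, it suffices to run $n\asymp\alpha^{-1}\log(1/r)$ steps. The starting point is then forgotten at that scale, so we may give it a density. Let $X_n(t)$ be the iterate with stepsize $\alpha(1+t)$, using the same noise for all $t$. For $t\ll\sqrt r$, it equals $X_n(0)+tX_n'(0)$ up to an error much smaller than $r$.

**Bounding the joint density.** The pair $(X_k(0),X_k'(0))$ is itself an SA recursion, and its OU limit has a nondegenerate invariant density on $\mathbb R^{2d}$. We turn that density into an approximate supersolution for the discrete dynamics. It follows that, off an event of probability $r$, the pair has density at most $C\alpha^{-d}r^{-s/2}$ at time $n$. The exponent $s$ can be made as small as we like by taking $\alpha$ small.

**Averaging over the stepsize.** If $(X,V)$ has a bounded, compactly supported density, then the law of $X+tV$ has half a derivative in $L^2$, on average over $t$. This gain outweighs both the factor $r^{-s/2}$ and the shortness of the window in $t$. Summing over dyadic scales gives Theorem 1.

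**Total variation.** One more Poisson equation gives a signed density that is invariant up to $O(\alpha^2)$ per step. After $n$ steps the error is $O(n\alpha^2)$, which gives Proposition 1. The previous step controls all finer scales.

## 6. Related Literature

**Steady states of SA.** The Wasserstein bounds in [19, 24, 26] allow discrete noise but give no information on absolute continuity. Seo [19] uses a Gaussian starting point to smooth test functions. Total variation results usually take their smoothing from the noise: see [25] for ergodicity, and Li and Wu [15] for a sharp expansion with Gaussian errors. The possible fractal structure of SGD steady states is discussed in [4, 20].

**Elo.** Aldous [1] proved convergence to a stationary law. Cortez and Tossounian [6] proved exponential convergence, full support, and concentration at scale $\sqrt K$.

**Iterated function systems.** For Bernoulli convolutions and self-similar measures on the line, much more is known than Theorem 1 gives [18, 21, 22]. For nonlinear maps, the established almost-every-parameter method is transversality [17, 22]. It has been developed for contracting conformal systems on the line [2] and recently in the plane [5], with transversality as a hypothesis. Kittle [13] treats certain Möbius systems under arithmetic conditions. Elo updates with $N\ge3$ are neither conformal nor strictly contracting, and we know of no transversality estimate for them. Tsujii's criterion for skew products [23], which only asks that tangencies be rare, is a conceptual precursor of our argument.

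**Tools.** Proving absolute continuity by balancing an approximation error against a smoothing gain is due to Fournier and Printems [11] and Debussche and Romito [7]. Lemma 2 is the classical $L^2$ estimate for the X-ray transform, a form of velocity averaging [12]. Correctors built from Poisson equations go back to [3, 14].

## 7. Future Work

For Elo, it remains to treat every small $K$, and to prove the higher smoothness suggested by the simulations in [6]. Our threshold on $K$ is not explicit and depends on $N$ and $\rho$. It would also be useful to allow unbounded noise.

## 8. Proof of Theorem 1

### 8.1 Preliminaries: Transfer Operator and Poisson Equation

Suppose $U_{k+1}=\Psi_{Z_k}(U_k)$, where each $\Psi_z$ is a diffeomorphism. Densities of $(U_k,Z_k)$ with respect to $du\otimes\pi$ evolve by
$$\mathcal Pf(u,z')=\int\bar P(z',dz)\,\big[(\Psi_z)_*f(\cdot,z)\big](u),$$
where $(\Psi_z)_*$ is the push-forward of densities. The operator $\mathcal P$ preserves order and does not increase the $L^1(du\otimes\pi)$ norm.

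For $\varphi$ bounded in $z$, put $\mathcal R\varphi=\sum_{j\ge1}(\bar P^j\varphi-\pi\varphi)$. By Assumption 1, $\mathcal R$ is bounded in the supremum norm, and
$$\pi\mathcal R\varphi=0,\qquad \bar P(\varphi+\mathcal R\varphi)=\mathcal R\varphi+\pi\varphi.\tag{4}$$
Define
$$\mathcal T_1f=-g\cdot\nabla f,\qquad \mathcal T_2f=-\operatorname{div}(Au\,f)+\tfrac12(g\cdot\nabla)^2f,$$
and the adjoint OU generator
$$L^*f=-\operatorname{div}(Ju\,f)+\tfrac12\operatorname{tr}(\Sigma\nabla^2f).$$
We have $\mathcal Rg(z)=\sum_{j\ge1}\mathbb E[g(Z_{-j})\mid Z_0=z]$. Hence, for $f$ independent of $z$,
$$\pi\mathcal T_1f=0,\qquad \pi(\mathcal T_1\mathcal R\mathcal T_1f+\mathcal T_2f)=L^*f.\tag{5}$$

### 8.2 Joint Density of the Iterate and Its Derivative

Let $(y_0,v_0)$ be uniform on the unit ball of $\mathbb R^{2d}$ and independent of the noise. For $t\in[0,1]$, define
$$X_k(t)=\Phi^{\alpha(1+t)}_{0:k}\big(\varepsilon(y_0+tv_0)\big).$$
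Primes on $X_k$ denote derivatives in $t$.

**Proposition 2.** Fix $\theta>0$. For all small enough $\alpha$ and all $\ell\ge1$, with $n=\ell m$, there is an event $\Omega_\ell$ of probability at least $1-e^{-\ell}$ such that
$$\mathbb P\big(\{(X_n(0),X_n'(0))\in B\}\cap\Omega_\ell\big)\le C\alpha^{-d}e^{\theta\ell}\operatorname{Leb}(B)$$
for all Borel $B\subset\mathbb R^{2d}$.

*Proof.* The process $U_k=(X_k(0),X'_k(0))/\varepsilon$ is driven by the maps
$$\Psi_z(y,v)=\big(y+\varepsilon G(\varepsilon y,z),\ \ v+\varepsilon G(\varepsilon y,z)+\varepsilon^2D_xG(\varepsilon y,z)v\big).$$
For small $\varepsilon$ these are diffeomorphisms, with Jacobian determinant $\det(I+\varepsilon^2D_xG(\varepsilon y,z))^2$. Put
$$\hat g=\begin{pmatrix}g\\ g\end{pmatrix},\qquad \hat A=\begin{pmatrix}A&0\\ A&A\end{pmatrix},\qquad \hat J=\pi\hat A,\qquad \hat\Sigma=\begin{pmatrix}\Sigma&\Sigma\\ \Sigma&\Sigma\end{pmatrix}.$$
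In this proof, $\mathcal T_1,\mathcal T_2,L^*$ are built from these hatted quantities, and (5) holds for them.

*Step 1: a supersolution for the OU limit.* The matrix $\hat J$ is Hurwitz. The invariant covariance $\int_0^\infty e^{\sigma\hat J}\hat\Sigma e^{\sigma\hat J^\top}d\sigma$ has quadratic form
$$(\xi,\zeta)\mapsto\int_0^\infty\big|\Sigma^{1/2}e^{\sigma J^\top}(\xi+\zeta+\sigma J^\top\zeta)\big|^2d\sigma .$$
Since $\Sigma$ and $J$ are invertible, this vanishes only at $\xi=\zeta=0$. So there is a positive Gaussian density $\hat\gamma$ on $\mathbb R^{2d}$ with $L^*\hat\gamma=0$.

Let $\Gamma\succ0$ solve $\hat J^\top\Gamma+\Gamma\hat J=-I$, and put $w(u)=(1+u^\top\Gamma u)^{-p/2}$. Then
$$\frac{L^*w}{w}=-\operatorname{tr}\hat J-\frac p2\,\frac{|u|^2}{1+u^\top\Gamma u}+O_p(\langle u\rangle^{-2}).$$
Fix $p$ so large that this is negative outside a compact set. Then $L^*w\le C\hat\gamma$ everywhere. Let $\theta'=\theta/(4T+4)$. For a small fixed $\kappa>0$, the function $f_0=\hat\gamma+\kappa w$ satisfies
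$$L^*f_0\le\theta'f_0.\tag{6}$$

*Step 2: a one-step expansion.* Let $\mathcal S$ be the class of functions $f(u,z)$ that are smooth in $u$ and satisfy $|\partial_u^\beta f|\le C_\beta\langle u\rangle^{-p-|\beta|}$ for every multi-index $\beta$, uniformly in $z$. It contains $f_0$ and is preserved by $\mathcal T_1$, $\mathcal T_2$ and $\mathcal R$.

For $u=(y,v)$, put $\omega(u)=\varepsilon+\min(1,\varepsilon|y|)$ and $\tilde u=(\tilde y,\tilde v)=\Psi_z^{-1}(u)$. Since $G$ grows at most linearly and $D_xG$ is bounded,
$$|\tilde u-u|\le C(\varepsilon+\varepsilon^2|u|),\qquad |\tilde y|\le C(|y|+\varepsilon).$$
Also $|D_xG(x,z)-A(z)|\le C\min(1,|x|)$. These bounds give, uniformly in $u$ and $z$,
$$\tilde u=u-\varepsilon\hat g-\varepsilon^2\hat Au+O\big(\varepsilon^2\omega(u)\langle u\rangle\big),\qquad
\frac1{\det D\Psi_z(\tilde u)}=1-\varepsilon^2\operatorname{tr}\hat A+O\big(\varepsilon^2\omega(u)\big).$$
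Expand $f\in\mathcal S$ to second order around $u$. Because $|\tilde u-u|\le C\varepsilon\langle u\rangle$, the third-order remainder is $O(\varepsilon^3w(u))$. Therefore
$$(\Psi_z)_*f=f+\varepsilon\mathcal T_1f+\varepsilon^2\mathcal T_2f+O(\varepsilon^2\omega w).\tag{7}$$

*Step 3: two Poisson correctors.* Put
$$f_1=\mathcal R\mathcal T_1f_0,\qquad f_2=\mathcal R(\mathcal T_1f_1+\mathcal T_2f_0),\qquad V=f_0+\varepsilon f_1+\varepsilon^2f_2 .$$
We have $|f_1|+|f_2|\le Cw$ and $f_0\ge\kappa w$. So $f_0/2\le V\le2f_0$ for small $\varepsilon$. By (4)–(7),
$$\mathcal PV=V+\alpha L^*f_0+O(\alpha\omega w)\le\big(1+\alpha(2\theta'+C_1\omega)\big)V .$$
Now choose $\delta\le\delta_0$ so that, for small $\varepsilon$, we have $C_1\omega(u)\le\theta'$ whenever $\|\varepsilon y\|\le2\delta$. Since $\omega\le2$ everywhere,
$$\mathcal PV\le\Lambda V,\qquad \Lambda(u)=\exp\big(3\theta'\alpha+2C_1\alpha\,\mathbf 1\{\|\varepsilon y\|>2\delta\}\big).$$

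*Step 4: iteration.* Let $\psi_k$ be the density of $(U_k,Z_k)$ under the weighted measure $\prod_{i=1}^k\Lambda(U_i)^{-1}\,d\mathbb P$. Then $\psi_0\le CV$ and $\psi_{k+1}=\Lambda^{-1}\mathcal P\psi_k$. By induction, $\psi_k\le CV$ for all $k$, with the same constant.

Take $\Omega_\ell$ from Lemma 1(a), with this $\delta$ and with $\eta=\theta'/(2C_1)$. For small $\alpha$ we have $\|\varepsilon y_0\|\le\delta/2$. So on $\Omega_\ell$,
$$\prod_{i=1}^n\Lambda(U_i)\le e^{4\theta'\alpha n}\le e^{\theta\ell}.$$
Since $V$ is bounded, the law of $U_n$ restricted to $\Omega_\ell$ has density at most $Ce^{\theta\ell}$. Rescaling by $\varepsilon$ contributes the factor $\varepsilon^{-2d}=\alpha^{-d}$. ∎

### 8.3 Averaging over the Stepsize

**Lemma 2.** Let $\psi\in L^2(\mathbb R^{2d})$ be supported in the ball of radius $R$, and let $\nu_t(x)=\int\psi(x-tv,v)\,dv$. Then
$$\int_{\mathbb R}\int_{\mathbb R^d}|\xi|\,|\widehat{\nu_t}(\xi)|^2\,d\xi\,dt\le C_dR^{d-1}\|\psi\|_2^2 .$$

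*Proof.* Let $\tilde\psi(\xi,v)$ be the Fourier transform of $\psi$ in its first variable. Fix $\xi\ne0$, and let $H(\sigma)$ be the integral of $\tilde\psi(\xi,\cdot)$ over the hyperplane $v\cdot\xi/|\xi|=\sigma$. Then $\widehat{\nu_t}(\xi)=\widehat H(t|\xi|)$. By Plancherel and Cauchy–Schwarz,
$$\int|\xi|\,|\widehat{\nu_t}(\xi)|^2dt=2\pi\int|H|^2d\sigma\le C_dR^{d-1}\int|\tilde\psi(\xi,v)|^2dv .$$
Integrate in $\xi$ and apply Plancherel again. ∎

For a finite signed measure $\nu$, define the seminorm
$$D_r(\nu)=\|\nu*\chi_r-\nu*\chi_{r/2}\|_1 .$$
For random vectors $W,W'$ on one probability space,
$$D_r(\nu)\le2\|\nu\|_1,\qquad D_r\big(\mathcal L(W)-\mathcal L(W')\big)\le Cr^{-1}\mathbb E|W-W'|.\tag{8}$$
The second bound also holds when both laws are restricted to the same event.

**Proposition 3.** Fix $s\in(0,1/10)$. There is $C_*$ such that, for all small enough $a$ and all $r\in(0,1]$, the set
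$$E(a,r)=\{\beta\in[a,2a]:\ D_r(\mu_\beta)>C_*r^s\}$$
is covered by at most $Ca^{-d}r^{-1/2-6s}$ intervals of length $r^{1+2s}$.

*Proof.* Put $\tau=r^{1/2+s}$. Cover $[a,2a]$ by at most $2/\tau$ windows $[\alpha,\alpha(1+\tau)]$ with $\alpha\in[a,2a]$, and fix one of them. With $c$ from (2), let
$$M=1+2/c,\qquad \ell=\lceil M\log(2/r)\rceil,\qquad n=\ell m .$$
Then $e^{-c\alpha n}\le r^2$ and $e^{-\ell}\le r$.

Apply Proposition 2 with $\theta=s/(2M)$. The law of $(X_n(0),X_n'(0))$ restricted to $\Omega_\ell$ has a density $\psi$, and
$$\|\psi\|_2^2\le\|\psi\|_\infty\le Ca^{-d}r^{-s/2}.\tag{9}$$
For $t\in\mathbb R$, let $\nu_t$ be the law of $X_n(0)+tX_n'(0)$ restricted to $\Omega_\ell$. Put $Q(t)=D_r(\nu_t)$.

*Step 1: linearization.* Write $\beta=\alpha(1+t)$, and evaluate $G$ and its derivatives at $(X_k(t),Z_k)$. Differentiating (1) gives
$$X_{k+1}'=(I+\beta D_xG)X_k'+\alpha G,$$
$$X_{k+1}''=(I+\beta D_xG)X_k''+2\alpha D_xG\,X_k'+\beta D_x^2G[X_k',X_k'].$$
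Assumption 3 gives $\|I+\beta D_xG\|\le1$ and $\|X_{k+1}\|\le\|X_k\|+C\alpha$. Since $\alpha n\le C\ell$, we obtain in turn, for $k\le n$ and $t\in[0,1]$,
$$|X_k|\le C\ell,\qquad |X_k'|\le C\ell^2,\qquad |X_k''|\le C\ell^5.\tag{10}$$

Let $t\in[0,\tau]$. By (2) and stationarity of the noise, $X_n(t)$ can be coupled to $X^{(\beta)}$ with mean error at most $Cr^2$. By (10), it differs from $X_n(0)+tX_n'(0)$ by at most $C\ell^5r^{1+2s}$. Restricting to $\Omega_\ell$ removes mass at most $r$. So (8) gives
$$D_r(\mu_{\alpha(1+t)})\le Q(t)+Cr^s\qquad(0\le t\le\tau).\tag{11}$$

*Step 2: the average of $Q^2$.* By (10), $\psi$ is supported in a ball of radius $C\ell^2$. So is $\nu_t*(\chi_r-\chi_{r/2})$ when $|t|\le2$. Moreover $|\widehat\chi(r\xi)-\widehat\chi(r\xi/2)|^2\le Cr|\xi|$. Cauchy–Schwarz, Plancherel, Lemma 2 and (9) now give
$$\int_{-2}^2Q(t)^2dt\le C\ell^{4d}\,r\,\|\psi\|_2^2\le Ca^{-d}r^{1-s}.\tag{12}$$

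*Step 3: covering.* By (8) and (10), $Q$ is Lipschitz with constant $C\ell^2/r\le C_2r^{-1-s}$. Take a maximal $r^{1+2s}$-separated subset of
$$\{t\in[0,\tau]:\ Q(t)>(1+C_2)r^s\}.$$
The open intervals of length $r^{1+2s}$ centered at its points are disjoint, and $Q\ge r^s$ on each of them. By (12), there are at most $Ca^{-d}r^{-5s}$ such points.

By maximality, the doubled intervals cover the displayed set. Their images under $t\mapsto\alpha(1+t)$ have length at most $4ar^{1+2s}\le r^{1+2s}$. By (11), these images cover the part of $E(a,r)$ in the window, once $C_*$ is large enough. Multiplying by the number of windows finishes the proof. ∎

### 8.4 Completing the Proof

Put $r_j=2^{-j}$. By Proposition 3, the set $\limsup_jE(a,r_j)$ has zero $\sigma$-dimensional Hausdorff measure whenever $\sigma(1+2s)>\frac12+6s$. Its dimension is therefore at most $\frac12+5s$. Choose $\alpha_1$ small, and let $E$ be the union of these sets over $a=2^{-i}\alpha_1$, $i\ge1$, intersected with $(0,\alpha_1)$.

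Let $\alpha\in(0,\alpha_1)\setminus E$. Then $D_{r_j}(\mu_\alpha)\le C_\alpha r_j^s$ for all $j$, so $\mu_\alpha*\chi_{r_j}$ is Cauchy in $L^1$. It converges weakly to $\mu_\alpha$, so its $L^1$ limit is a density $p_\alpha$ of $\mu_\alpha$. Moreover,
$$\|p_\alpha-p_\alpha*\chi_{r_i}\|_1\le\sum_{j\ge i}D_{r_j}(\mu_\alpha).\tag{13}$$

For the smoothness claim, write $p_\alpha=p_\alpha*\chi*\chi+\sum_{j\ge0}b_j$, where
$$b_j=p_\alpha*(\chi_{r_{j+1}}-\chi_{r_j})*(\chi_{r_{j+1}}+\chi_{r_j}).$$
Then $\|b_j\|_1\le C_\alpha r_j^s$ and $\|\nabla b_j\|_1\le C_\alpha r_j^{s-1}$. For $|h|\le1$, it follows that
$$\|p_\alpha(\cdot+h)-p_\alpha\|_1\le C|h|+C_\alpha\sum_j\min\big(r_j^s,\,|h|r_j^{s-1}\big)\le C_\alpha|h|^s .$$
For $|h|>1$ the bound is trivial. ∎

## 9. Proofs for Theorem 2

### 9.1 An Almost Invariant Density

We now work on $\mathbb R^d$, with $\Psi_z(y)=y+\varepsilon G(\varepsilon y,z)$ and the unhatted operators of Section 8.1. Let $\mathcal G$ be the class of functions equal to $\gamma(y)$ times a polynomial in $y$ whose coefficients are bounded functions of $z$.

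Put $B=D_x^2G(0,z)$ and $\tilde y=\Psi_z^{-1}(y)$. Taylor's formula gives
$$\tilde y=y-\varepsilon g-\varepsilon^2Ay+\varepsilon^3\big(Ag-\tfrac12B[y,y]\big)+O(\varepsilon^4\langle y\rangle^3),$$
$$1/\det D\Psi_z(\tilde y)=1-\varepsilon^2\operatorname{tr}A-\varepsilon^3\operatorname{tr}B[y,\cdot]+O(\varepsilon^4\langle y\rangle^2).$$
For small $\varepsilon$ we also have $|\tilde y-y|\le1+|y|/2$. So each derivative of $f\in\mathcal G$ is $O(e^{-c|y|^2})$ on the segment from $y$ to $\tilde y$. Hence
$$(\Psi_z)_*f=f+\varepsilon\mathcal T_1f+\varepsilon^2\mathcal T_2f+\varepsilon^3\mathcal T_3f+O(\varepsilon^4e^{-c|y|^2}),\tag{14}$$
where $\mathcal T_3$ is a differential operator with polynomial coefficients. Each $\mathcal T_j$ preserves $\mathcal G$ and raises the polynomial degree by at most $j$. Push-forward preserves integrals for every $\varepsilon$, so $\int\mathcal T_jf\,dy=0$.

For a polynomial $q$ to be chosen, define
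$$f_1=\mathcal R\mathcal T_1\gamma+q\gamma,\qquad f_2=\mathcal R(\mathcal T_1f_1+\mathcal T_2\gamma),\qquad f_3=\mathcal R(\mathcal T_1f_2+\mathcal T_2f_1+\mathcal T_3\gamma),$$
and let $f=\gamma+\varepsilon f_1+\varepsilon^2f_2+\varepsilon^3f_3$. By (4), (5), (14) and $L^*\gamma=0$, the terms of orders $\varepsilon$ and $\varepsilon^2$ in $\mathcal Pf-f$ vanish. The coefficient of $\varepsilon^3$ is $L^*(q\gamma)+q_0\gamma$, where
$$q_0\gamma=\pi\big[\mathcal T_1\mathcal R(\mathcal T_1\mathcal R\mathcal T_1+\mathcal T_2)\gamma+\mathcal T_2\mathcal R\mathcal T_1\gamma+\mathcal T_3\gamma\big].$$
Here $q_0$ is a polynomial of degree at most 3, and $\int q_0\gamma=0$.

The Lyapunov equation gives
$$\gamma^{-1}L^*(q\gamma)=(\Sigma_YJ^\top\Sigma_Y^{-1}y)\cdot\nabla q+\tfrac12\operatorname{tr}(\Sigma\nabla^2q).$$
Consider this operator on polynomials of degree at most 3, modulo constants. It is block triangular in the degree. Its eigenvalues are sums of one, two or three eigenvalues of $J$, so it is invertible. Thus some $q$ makes $L^*(q\gamma)+q_0\gamma$ a constant multiple of $\gamma$, and integration shows that the constant is zero. Adding a constant to $q$, we arrange $\int q\gamma=0$. With this choice,
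$$\|\mathcal Pf-f\|_{L^1(dy\otimes\pi)}\le C\alpha^2,\qquad \pi f=(1+\varepsilon q)\gamma.\tag{15}$$

As an example, take $d=1$ and $G(x,z)=-x+z$, with bounded centered i.i.d. noise. Then $\mathcal R=0$, $q_0\gamma=-\frac16\mathbb E[Z_0^3]\gamma'''$ and $L^*\gamma'''=-3\gamma'''$. Hence $q\gamma=-\frac1{18}\mathbb E[Z_0^3]\gamma'''$, which is nonzero when $\mathbb E[Z_0^3]\ne0$.

### 9.2 Proof of Proposition 1

By duality, it suffices to bound $|\int\varphi\,d\mu_\alpha-\int\varphi\gamma_\alpha|$ for functions with $|\varphi|\le1$ and Lipschitz constant at most $C/r$. For even $n$, put
$$I_n=\iint\varphi(\varepsilon y)\,\mathcal P^nf(y,z)\,dy\,\pi(dz)=\int\mathbb E\big[f(y,Z_{-n})\,\varphi(\Phi^\alpha_{-n:0}(\varepsilon y))\big]dy .$$
By (15) and telescoping, $|I_n-\int\varphi\gamma_\alpha|\le Cn\alpha^2$.

In the last expression for $I_n$, replace $\Phi^\alpha_{-n:0}(\varepsilon y)$ by $W=\Phi^\alpha_{-n/2:0}(0)$. By (2) and the Gaussian decay of $\sup_z|f(y,z)|$, this costs at most $Cr^{-1}e^{-c\alpha n/2}$.

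The vector $W$ depends only on $Z_{-n/2},\dots,Z_{-1}$. By Assumption 1, $\mathbb E[\varphi(W)\mid Z_{-n}]$ is therefore within $C\varrho^{n/2}$ of $\mathbb E\varphi(W)$. Using $\iint f\,dy\,d\pi=1$ and (2) once more, we get
$$\Big|\int\varphi\,d\mu_\alpha-\int\varphi\gamma_\alpha\Big|\le C\big(n\alpha^2+r^{-1}e^{-c\alpha n/2}+\varrho^{n/2}\big).$$
Choose $n$ to be a large constant times $\alpha^{-1}\log(1/(\alpha r))$, rounded up to an even integer. The last two terms are then $O(\alpha)$. ∎

### 9.3 Proof of Theorem 2

Apply Proposition 3 with $s=1/20$. Let $M'\ge20$ be a large constant, and choose $i$ with $\frac12e^{-M'\lambda}<r_i\le e^{-M'\lambda}$. The intervals covering the sets $E(a,r_j)$, $j\ge i$, have total length at most
$$Ca^{-d}\sum_{j\ge i}r_j^{3/10}\le Ce^{d\lambda-3M'\lambda/10}\le e^{-\lambda}.$$

Let $\alpha\in[a,2a]$ lie outside these intervals. As in Section 8.4, $\mu_\alpha$ has a density, and (13) gives
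$$\|\mu_\alpha-\mu_\alpha*\chi_{r_i}\|_1\le Cr_i^{1/20}\le C\alpha .$$
Also $\|\gamma_\alpha-\gamma_\alpha*\chi_{r_i}\|_1\le Cr_i/\varepsilon\le C\alpha$. Proposition 1 gives $\|(\mu_\alpha-\gamma_\alpha)*\chi_{r_i}\|_1\le C\alpha\lambda$. The triangle inequality completes the proof. ∎

## Appendix A. Proof of Lemma 1

Matrices carry the operator norm induced by $\|\cdot\|$. Choose $T\ge1$ with $\|e^{TJ}\|\le1/8$. Divide time into blocks of $m$ steps, and let $\Theta_j=\Phi^\alpha_{jm:(j+1)m}$ be the map of block $j$. Put
$$\Delta_j=\max_{k\le m}\Big(\Big\|\alpha\sum_{i<k}g(Z_{jm+i})\Big\|+\Big\|\alpha\sum_{i<k}\big(A(Z_{jm+i})-J\big)\Big\|\Big).$$

**One block.** Gronwall's inequality gives $\max_{k\le m}\|\Phi^\alpha_{jm:jm+k}(0)\|\le C\Delta_j$. By nonexpansiveness, the trajectory from $x$ stays within $\|x\|+C\Delta_j$ of the origin during the block.

Let $M_0=I$ and $M_{i+1}=(I+\alpha A(Z_{jm+i}))M_i$. Since $D_xG$ is Lipschitz, $\|D\Theta_j(x)-M_m\|\le C(\|x\|+\Delta_j)$. Furthermore,
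$$M_m-(I+\alpha J)^m=\sum_{i<m}(I+\alpha J)^{m-1-i}\,\alpha\big(A(Z_{jm+i})-J\big)\,M_i .$$
The two outer factors are bounded and change by $O(\alpha)$ per step. Summation by parts therefore bounds this sum by $C\Delta_j$. Finally, $(I+\alpha J)^m\to e^{TJ}$ as $\alpha\to0$. So there is $C_3\ge1$ such that, for small $\alpha$,
$$\max_{k\le m}\|\Phi^\alpha_{jm:jm+k}(0)\|\le C_3\Delta_j,\qquad \|D\Theta_j(x)\|\le\tfrac14+C_3(\|x\|+\Delta_j).$$

Put $\delta_0=1/(8C_3)$ and fix $\delta\le\delta_0$. Call block $j$ *good* if $C_3\Delta_j\le\delta/4$, and *bad* otherwise. For a good block, $\|\Theta_j(0)\|\le\delta/4$, and $\Theta_j$ is $\frac12$-Lipschitz on $\{\|x\|\le\delta_0\}$.

**Bad blocks are rare.** By Assumption 1, each partial sum in $\Delta_j$ has conditional second moment at most $C\alpha$, given the noise before the block. The sums change by $O(\alpha)$ per step, so it suffices to control them at a number of indices that depends only on $\delta$. By Chebyshev's inequality, the conditional probability of a bad block is at most $C_\delta\alpha$.

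Fix $\eta'>0$, and let $\Omega_\ell$ be the event that at most $\eta'\ell$ of the first $\ell$ blocks are bad. For small $\alpha$ and every $\ell$,
$$\mathbb P(\Omega_\ell^c)\le2^\ell(C_\delta\alpha)^{\eta'\ell}\le e^{-\ell}.$$

**Proof of (a).** Let $x_j=\Phi^\alpha_{0:jm}(x)$. Call block $j$ *calm for $x$* if it is good and $\|x_j\|\le\delta$. There are three cases.

- In a calm block, $\|x_{j+1}\|\le3\delta/4$, and every iterate has norm at most $5\delta/4$.
- In a good block that is not calm, comparison with the point $\delta x_j/\|x_j\|$ gives $\|x_{j+1}\|\le\|x_j\|-\delta/4$.
- In a bad block, $\|x_{j+1}\|\le\|x_j\|+C_4$, where $C_4=(T+1)\sup_z\|g(z)\|$.

Thus the nonnegative quantity $(\|x_j\|-3\delta/4)_+$ does not increase in the first case. It drops by at least $\delta/4$ in the second, and rises by at most $C_4$ in the third. So on $\Omega_\ell$, for every $x$, the number of blocks among the first $\ell$ that are not calm is at most
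$$\Big(1+\frac{4C_4}\delta\Big)\eta'\ell+\frac4\delta\Big(\|x\|-\frac{3\delta}4\Big)_+.\tag{16}$$
Choosing $\eta'=\eta/(1+4C_4/\delta)$ proves (a).

**Proof of (b).** Take $\delta=\delta_0$ and $\eta=1/4$, and let $\|x\|,\|x'\|\le R$. By (16), on $\Omega_\ell$ at least $\ell/2-8R/\delta_0$ blocks are calm for both points. Each such block at least halves the distance between the trajectories, and no step increases it. Taking $\ell=\lfloor n/m\rfloor$, the Lipschitz constant $L_n(R)$ of $\Phi^\alpha_{0:n}$ on $\{\|x\|\le R\}$ satisfies
$$\mathbb E\,L_n(R)\le Ce^{CR-c\alpha n}.\tag{17}$$

Since $\Phi^\alpha_{-n-1:0}(0)=\Phi^\alpha_{-n:0}(\alpha g(Z_{-n-1}))$, consecutive backward iterates differ in mean by at most $C\alpha e^{-c\alpha n}$. Summing gives convergence almost surely and in $L^1$, and gives (2) at $x=0$. The bound for general $x$ then follows from (17).

The vector $X^{(\alpha)}$ is a function of $(Z_k)_{k<0}$. By continuity, its time shift is $\Phi_{\alpha,Z_0}(X^{(\alpha)})$. So the law of $(X^{(\alpha)},Z_0)$ is stationary.

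Now let $(X_0,Z_0)$ have any stationary law. Then $Z_0\sim\pi$, and (17) gives $\Phi^\alpha_{0:n}(X_0)-\Phi^\alpha_{0:n}(0)\to0$ in probability. The pair $(\Phi^\alpha_{0:n}(0),Z_n)$ has the same law as $(\Phi^\alpha_{-n:0}(0),Z_0)$, which converges to $(X^{(\alpha)},Z_0)$. This proves uniqueness. ∎
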